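# Sharp Dependence on the Number of Steps in Array-RQMC Simulation of Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider array-RQMC for a one-dimensional Markov chain whose transition function uses a single uniform, is monotone in the current state, and crosses each level at most $m$ times as a function of the uniform. When $n=b^k$ copies of the chain are driven by arbitrary $(0,k,2)$-nets in a fixed base $b$, the error on the distribution function after $j$ steps is $O(j^{3/4}(m/n)^{1/2})$. When both coordinates of the nets are scrambled, independently at each step, the variance for a cost of unit variation at step $j$ is $O((mj\log(ej))^{1/2}n^{-3/2})$. No mixing or contraction is assumed, and the earlier bounds for such chains are linear in $j$. We also prove that for $j\ge3$ these two orders, capped at $1$ and $1/n$, cannot be improved over this class by any point sets chosen independently of the chain.

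## 1 Introduction

The array-RQMC method was introduced by L'Ecuyer, Lécot and Tuffin [8], as a randomized quasi-Monte Carlo (RQMC) version of a scheme from [7]. It advances $n$ copies of a Markov chain together, and at each step it matches the sorted states with a low-discrepancy point set. The main convergence result of [8], their Proposition 3, concerns one-dimensional chains whose transition at step $t$ is monotone in the state and crosses each level at most $m_t$ times as a function of a single uniform. For $(0,k,2)$-nets in base $b$, it bounds the Kolmogorov distance between the empirical and exact distributions at step $j$:

$$D^*(\hat F_j,F_j)\le M_j\,b^{-\lfloor k/2\rfloor},\qquad M_j=\sum_{t=1}^j(m_t+1).\tag{1}$$

The same authors later obtained a variance of order $n^{-3/2}$ for inversion with stratified sampling [9], and Du, Dick, Pan and Zhu [2] extended this rate to scrambled nets. The constants in these bounds stay bounded in $j$ under a contraction condition. For monotone chains without contraction, such as random walks or Lindley's recurrence, they grow linearly in $j$. Thus (1) becomes trivial, and the variance bound reaches the Monte Carlo (MC) order $1/n$, after about $n^{1/2}$ steps. Related results include an $o(1/n)$ variance for multidimensional states and a fixed horizon [4], and a time-uniform guarantee for a particular filtering model [3]. See [6, 10] for reviews.

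In this paper, we determine the exact worst-case dependence on the number of steps under the assumptions of (1). For $m_t\le m$ and $j\ge3$, the orders are as follows. The variance is for a cost of unit variation and nets scrambled in both coordinates.

| | Earlier bounds ($m$ fixed) | Upper and lower bounds proved here |
|---|---|---|
| Worst-case error | $jn^{-1/2}$ [8, 9] | $\min\{1,\ j^{3/4}(m/n)^{1/2}\}$ |
| Variance | $jn^{-3/2}$ for inversion [2, 9] | $\min\{n^{-1},\ (mj\log(ej))^{1/2}n^{-3/2}\}$ |

For fixed $m$, the error therefore vanishes uniformly over the class exactly when $j=o(n^{2/3})$, and the variance is uniformly $o(1/n)$ exactly when $j\log j=o(n)$. The lower bounds hold for all point sets. The chains that attain them are time-inhomogeneous and depend on $n$ and $j$.

The idea is that a net makes a small error at any step that reveals little about the final outcome, and that the steps cannot all reveal much. Several ingredients are classical. Counting boundary cells and telescoping the error over the steps come from [5, 7, 9]. The backward evolution of half-lines is a pathwise form of Siegmund's duality [15]. The exponent $3/4$ reflects the $\sqrt j$ growth of the maximal variation of a bounded martingale [11]. The lower bounds use the addition or removal of empty pieces along a boundary, as in Schmidt [14], and Bakhvalov's averaging argument [1].

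Section 2 gives the setting. Sections 3 and 4 contain the upper and lower bounds, and Section 5 gives illustrations.

## 2 The Array-RQMC Algorithm

### 2.1 Markov Chain Model

The chain takes its values in $\mathcal X\subseteq\mathbb R\cup\{\infty\}$ and obeys

$$X_0=x_0,\qquad X_t=\varphi_t(X_{t-1},U_t),\quad t\ge1,$$

where the $U_t$ are i.i.d. uniform over $[0,1)$. We write $\nu_t$ and $F_t$ for the law and distribution function of $X_t$, $V$ for total variation, and $I_x$ for the indicator of $\{y\le x\}$. The state space and the $\varphi_t$ are Borel. The following assumption, which is that of (1), holds throughout.

**Assumption 1.** There are integers $m_t\ge1$ such that for all $t$, all $x,y\in\mathcal X$ and all $u\in[0,1)$,

$$V(I_x\circ\varphi_t(\cdot,u))\le1,\qquad V(I_x\circ\varphi_t(y,\cdot))\le m_t .$$

Stochastically increasing chains simulated by inversion satisfy it with $m_t=1$.

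A *half-line* is a subset of $\mathcal X$ with a monotone indicator. It is a *lower* half-line if the indicator is nonincreasing. We need three elementary facts.

(i) Each $\varphi_t(\cdot,u)$ is monotone. Otherwise there are three states of which the middle one has an image strictly above, or strictly below, the other two, which gives variation at least 2 for some $x$. We put $s_t(u)=+$ if $\varphi_t(\cdot,u)$ is nondecreasing, and $s_t(u)=-$ otherwise.

(ii) For every half-line $B$, $V(1_B\circ\varphi_t(y,\cdot))\le m_t$. Indeed, on any finite set of states, $1_B$ is constant or coincides with some $I_x$ or $1-I_x$.

(iii) Up to a constant, a function $c$ of bounded variation is a signed mixture, of total mass at most $V(c)$, of indicators of lower half-lines $B\ne\mathcal X$. To see this, write each monotone part of its Jordan decomposition as an integral over level sets.

### 2.2 Array-RQMC with Nets

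Let $[n]=\{0,\dots,n-1\}$ be the set of *ranks*. All copies start at $x_0$. At step $t$, they are sorted as $X_{(0),t-1}\le\dots\le X_{(n-1),t-1}$ and moved with numbers $u_{i,t}\in[0,1)$:

$$X_{i,t}=\Phi_t(i,u_{i,t}),\qquad\text{where }\ \Phi_t(i,u)=\varphi_t(X_{(i),t-1},u).$$

Let $\hat\nu_t$ and $\hat F_t$ be their empirical law and distribution function, and let $D^*(\hat F_t,F_t)=\sup_x|\hat F_t(x)-F_t(x)|$.

Let $\lambda$ be the uniform probability on $\Omega=[n]\times[0,1)$. For $g:\Omega\to\mathbb R$, put

$$\operatorname{err}_t(g)=\frac1n\sum_{i\in[n]}g(i,u_{i,t})-\int g\,d\lambda .$$

Suppose that $n=b^k$. For $0\le r\le k$, a *cell of shape $r$* is the product of a *column* $\{ab^r,\dots,(a+1)b^r-1\}\subseteq[n]$ and a *row* $[a'b^{-r},(a'+1)b^{-r})\subseteq[0,1)$, with $a,a'$ integers. The set $\{(i/n,u_{i,t}):i\in[n]\}$ is a $(0,k,2)$-net in base $b$ when every cell contains exactly one point $(i,u_{i,t})$. In that case $\operatorname{err}_t$ vanishes on the linear span $\mathcal V$ of the indicators of all cells.

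By *scrambled nets*, we mean the following. Independently at each step, Owen's nested uniform scrambling is applied to both coordinates of a $(0,k,2)$-net, and $u_{i,t}$ is the second coordinate of the point whose first coordinate lies in $[i/n,(i+1)/n)$.

By [12, 13], the scrambled set is a net with probability 1, and it integrates any square-integrable function without bias and with at most $e<3$ times the MC variance. We apply this to $g-\psi$, for $\psi\in\mathcal V$, composed with $(v,u)\mapsto(\lfloor nv\rfloor,u)$. This gives

$$E[\operatorname{err}_t(g)]=0,\qquad E[\operatorname{err}_t(g)^2]\le\frac3n\operatorname{dist}(g,\mathcal V)^2,\tag{2}$$

where the distance is in $L^2(\lambda)$. In particular, $E[\hat\nu_t(f)]=\nu_t(f)$ for bounded $f$, by induction on $t$.

We write $|S|$ for Lebesgue measure, and $\lesssim$ for an inequality up to a factor that depends only on $b$.

## 3 Convergence

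### 3.1 Approximation by Cells

Call a set *tiled* if it is a union of disjoint cells, of any shapes. For $G\subseteq\Omega$, let $\gamma(G)$ be the minimum of $\lambda(G''\setminus G')$ over tiled sets $G'\subseteq G\subseteq G''$. For a net, $|\operatorname{err}_t(1_G)|\le\gamma(G)$. In the three lemmas of this section, $1\le m\le n$ and $\varepsilon=m/n$.

**Lemma 1.** *Let $J$ be an interval of $N\ge1$ ranks and let $G=\bigcup_{i\in J}\{i\}\times S_i$, where the sequence $(S_i)$ is monotone for inclusion and $V(1_{S_i})\le2m$.*

*(a) If $|S_i|\le p\le1$ for all $i\in J$, then $\gamma(G)\lesssim(\varepsilon pN/n)^{1/2}+\varepsilon$.*

*(b) If the $S_i$ are all equal, then $\gamma(G)\lesssim\varepsilon\log(e/\varepsilon)$.*

*Proof.* (a) Consider a cell of shape $r$ on which $1_G$ is not constant. Then at least one of the following holds:

- $1_G(\cdot,u)$ is not constant on its column, where $u$ is the left endpoint of its row;
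- the smallest or the largest of the sets $S_i$ in its column has a nonconstant indicator on its row.

The first case occurs at most twice per row, and at most $pb^r+2m$ rows meet the largest of all the $S_i$. The second occurs at most $4m$ times per column, and at most $Nb^{-r}+2$ columns meet $J$. Hence

$$n\gamma(G)\le2pb^r+4mNb^{-r}+12m .$$

Take the largest $r\in\{0,\dots,k\}$ with $pb^{2r}\le mN$. Then $pb^r\le(pmN)^{1/2}$. Also, $mNb^{-r}$ is at most $m$ if $r=k$, and at most $b(pmN)^{1/2}$ otherwise.

(b) Partition $J$ into columns, with at most $2b$ of each width. In a column of width $b^r$, $1_G$ is nonconstant on at most $\min(b^r,2m)$ cells of shape $r$. Thus $n\gamma(G)\le2b\sum_{r=0}^k\min(b^r,2m)\lesssim m\log(en/m)$. □

Call $A\subseteq\Omega$ *$m$-regular* if $1_A(\cdot,u)$ is monotone for each $u$, and each section $A_i=\{u:(i,u)\in A\}$ has $V(1_{A_i})\le m$. By (i) and (ii), $\Phi_t^{-1}(B)$ is $m_t$-regular for every half-line $B$.

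For an $m$-regular set $A$, put

$$S^0=A_0\cap A_{n-1},\qquad S^+=A_0\setminus A_{n-1},\qquad S^-=A_{n-1}\setminus A_0 .$$

For any initial segment $R^+$ and any final segment $R^-$ of $[n]$, we have

$$1_A=1_{[n]\times S^0}+\sum_{\pm}\big(1_{R^\pm\times S^\pm}+1_{G^\pm}-1_{\tilde G^\pm}\big),\tag{3}$$

where

$$G^\pm=\{(i,u)\in A:\ i\notin R^\pm,\ u\in S^\pm\},\qquad \tilde G^\pm=\{(i,u)\notin A:\ i\in R^\pm,\ u\in S^\pm\}.$$

Lemma 1(b) applies to the three product sets. We call the other four sets *flanks*. The sections of $G^+$ and $\tilde G^+$ are $A_i\setminus A_{n-1}$ for $i\notin R^+$ and $A_0\setminus A_i$ for $i\in R^+$, respectively. For $G^-$ and $\tilde G^-$, the ranks $0$ and $n-1$ are interchanged. These sections are monotone in $i$ and have variation at most $2m$. So Lemma 1(a) applies to each flank on any subinterval of its ranks.

### 3.2 Worst-Case Error

**Lemma 2.** *Let $A$ be $m$-regular and $w(u)=n^{-1}\#\{i:u\in A_i\}$. Let $z\in\{0,1/n,\dots,1\}$ and $\sigma^2=\int_0^1(w(u)-z)^2du$. For any $(0,k,2)$-net,*

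$$|\operatorname{err}_t(1_A)|\lesssim(\varepsilon\sigma)^{1/2}+\varepsilon\log(e/\varepsilon).$$

*Proof.* Use (3) with $R^+$ and $R^-$ of cardinality $nz$. The product sets are covered by Lemma 1(b).

In a flank, number the ranks $l=1,2,\dots$ starting from the boundary between $R^\pm$ and its complement. If $u$ belongs to section number $l$, then $|w(u)-z|\ge l/n$. By Chebyshev's inequality, this section has measure at most $(n\sigma/l)^2$.

The ranks with $l<m$ contribute at most $\varepsilon$ to the error. Group the others by $a\le l/n<2a$, for $a=\varepsilon,2\varepsilon,4\varepsilon,\dots$ with $a\le1$. By Lemma 1(a), such a group contributes

$$\lesssim(\varepsilon a)^{1/2}\min(1,\sigma/a)+\varepsilon .$$

The first terms decrease geometrically on both sides of $a=\sigma$, so their sum is $\lesssim(\varepsilon\sigma)^{1/2}$. The number of groups is $\lesssim\log(e/\varepsilon)$. □

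**Proposition 1.** *Under Assumption 1, if each step uses a $(0,k,2)$-net in base $b$, then*

$$D^*(\hat F_j,F_j)\lesssim\Big(\sum_{t=1}^jm_t^{2/3}\Big)^{3/4}n^{-1/2}\le M_j^{3/4}n^{-1/2}.$$

*If $c_j$ has bounded variation, the same bound multiplied by $V(c_j)$ holds for $|\hat\nu_j(c_j)-E[c_j(X_j)]|$.*

*Proof.* By (iii), it suffices to bound $|\hat\nu_j(B)-\nu_j(B)|$ for a half-line $B$. Put $\varepsilon_t=m_t/n$ and $\theta=\sum_{t\le j}\varepsilon_t^{2/3}$. The required bound is $\theta^{3/4}$, so we may assume $\theta\le1$.

Keep the nets fixed. With auxiliary i.i.d. uniforms $U_1,\dots,U_j$, define random half-lines backward in time by

$$B_j=B,\qquad B_{t-1}=\{y:\varphi_t(y,U_t)\in B_t\},$$

and let $Z_t=\hat\nu_t(B_t)$. Then $Z_j=\hat\nu_j(B)$ and $E[Z_0]=\nu_j(B)$.

Let $E_t$ denote expectation given $U_{t+1},\dots,U_j$, which determine $B_t$ and $Z_t$. For $A=\Phi_t^{-1}(B_t)$, the function $w$ of Lemma 2 satisfies $w(U_t)=Z_{t-1}$, and the fraction of the points $(i,u_{i,t})$ that lie in $A$ is $Z_t$. Therefore

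$$\xi_t:=Z_t-E_t[Z_{t-1}]=\operatorname{err}_t(1_A).$$

Put $\sigma_t^2=E_t[(Z_{t-1}-Z_t)^2]$. Lemma 2 with $z=Z_t$, together with $\varepsilon\log(e/\varepsilon)\lesssim\varepsilon^{2/3}$, gives

$$|\xi_t|\lesssim(\varepsilon_t\sigma_t)^{1/2}+\varepsilon_t^{2/3}.\tag{4}$$

Let $\Lambda=\sum_tE|\xi_t|$, so that $|\hat\nu_j(B)-\nu_j(B)|\le\Lambda$. We have

$$E_t[(Z_{t-1}-\tfrac12)^2]-(Z_t-\tfrac12)^2=\sigma_t^2-(2Z_t-1)\xi_t .$$

Taking expectations and summing gives $\sum_tE[\sigma_t^2]\le\frac14+\Lambda$. By (4) and the inequalities of Jensen and Hölder,

$$\Lambda\lesssim\sum_t\varepsilon_t^{1/2}E[\sigma_t^2]^{1/4}+\theta\le\theta^{3/4}(\tfrac14+\Lambda)^{1/4}+\theta .$$

Since $\theta\le1$ and $\Lambda$ is finite, this first yields $\Lambda\lesssim1$, and then $\Lambda\lesssim\theta^{3/4}$. □

### 3.3 Variance

For the variance, we approximate all level sets of the integrand together.

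**Lemma 3.** *Let $g:\Omega\to[0,1]$ be such that every set $\{g>a\}$ is $m$-regular. Let $s:[0,1)\to\{+,-\}$ be such that $g(\cdot,u)$ is nonincreasing when $s(u)=+$ and nondecreasing when $s(u)=-$. Let $H^+,H^-:[n]\to[0,1]$ be nonincreasing and nondecreasing, respectively, and put*

$$\sigma^2=\int\big(g(i,u)-H^{s(u)}(i)\big)^2d\lambda .$$

*Then, for every integer $Q\ge1$,*

$$\operatorname{dist}(g,\mathcal V)^2\lesssim\varepsilon^{1/2}\big(\sigma Q^{1/2}+2^{-Q/2}\big)+\varepsilon\log(e/\varepsilon).$$

*Proof.* Write $g=\int_0^1 1_{\{g>a\}}\,da$ and apply (3) to $\{g>a\}$, with $R^\pm=\{H^\pm>a\}$. This expresses $g$ as a signed sum of seven functions $\int_0^11_{G_a}da$, which we treat separately.

We choose tiled sets $G'_a\subseteq G_a$. There are only finitely many tiled sets, so the choice can be made measurable in $a$. Then $\int_0^11_{G'_a}da\in\mathcal V$, and it suffices to bound $\int\rho^2d\lambda$, where

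$$\rho=\int_0^11_{G_a\setminus G'_a}\,da\in[0,1].$$

For the product sets, Lemma 1(b) gives $\int\rho^2d\lambda\le\int\rho\,d\lambda\lesssim\varepsilon\log(e/\varepsilon)$.

Now let $G_a$ be a flank with sign $\eta$, and put $W_a(i)=|a-H^\eta(i)|$. If $(i,u)\in G_a$, then $s(u)=\eta$ and $a$ lies between $H^\eta(i)$ and $g(i,u)$. Hence

$$\int_0^1\kappa_a\,da\le\frac{\sigma^2}2,\qquad\text{where }\ \kappa_a=\int_{G_a}W_a\,d\lambda .\tag{5}$$

Moreover, the integral of $x$ over a subset of $[0,\infty)$ of measure $\rho$ is at least $\rho^2/2$. Therefore

$$\int\rho^2d\lambda\le2\int_0^1\!\int_{G_a\setminus G'_a}W_a\,d\lambda\,da .\tag{6}$$

Fix $a$, and let $S_i$ be the sections of $G_a$. For integers $q,l\ge0$, let $J_{q,l}$ be the set of ranks of the flank for which

$$2^{-q-1}<|S_i|\le2^{-q}\qquad\text{and}\qquad2^{-l-1}<W_a(i)\le2^{-l}.$$

Both quantities are monotone on the ranks of the flank, so $J_{q,l}$ is an interval. Ranks that belong to no $J_{q,l}$ contribute nothing to (6).

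Let $\alpha_{q,l}$ be the measure of the part of $G_a$ over $J_{q,l}$. Then $2^{-q-1}\#J_{q,l}/n\le\alpha_{q,l}\le2^{-q}$. By Lemma 1(a), this part has a tiled subset that leaves out a measure

$$\lesssim\min\{\alpha_{q,l},\ (\varepsilon\alpha_{q,l})^{1/2}+\varepsilon\}\lesssim(\varepsilon\alpha_{q,l})^{1/2}.$$

Let $G'_a$ be the union of these disjoint subsets. Then

$$\int_{G_a\setminus G'_a}W_a\,d\lambda\lesssim\varepsilon^{1/2}\sum_{q,l}2^{-l}\alpha_{q,l}^{1/2}.$$

The terms with $q\ge Q$ have a sum $\lesssim2^{-Q/2}$. Since $\sum_{q,l}2^{-l}\alpha_{q,l}\le2\kappa_a$, the Cauchy–Schwarz inequality bounds the sum of the others by $(2Q)^{1/2}(2\kappa_a)^{1/2}$. Integrating over $a$ and using (5) and (6) completes the proof. □

**Proposition 2.** *Suppose that Assumption 1 holds and that the scrambled nets of Section 2.2 are used. If $B$ is a lower half-line and $\nu_j(B)\le p$ with $0<p\le1$, then*

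$$\operatorname{var}[\hat\nu_j(B)]\lesssim\min\big\{p\,n^{-1},\ (M_j\,p\log(ej/p))^{1/2}n^{-3/2}\big\}.\tag{7}$$

*If $c_j$ has bounded variation, then*

$$\operatorname{var}[\hat\nu_j(c_j)]\lesssim V(c_j)^2\min\big\{n^{-1},\ (M_j\log(ej))^{1/2}n^{-3/2}\big\}.$$

*Proof.* Set $h_j^+=1_B$ and $h_j^-=0$. With signs multiplied in the usual way, define

$$h_{t-1}^\eta(y)=\int_0^1h_t^{\eta s_t(u)}(\varphi_t(y,u))\,du,\qquad\eta=\pm.\tag{8}$$

By backward induction, these functions are nonnegative, $h_t^+$ is nonincreasing, $h_t^-$ is nondecreasing, and $h_t=h_t^++h_t^-$ is the probability of being in $B$ at step $j$ given the state at step $t$. Hence

$$\hat\nu_j(B)-\nu_j(B)=\sum_{t=1}^j\big(\hat\nu_t(h_t)-\hat\nu_{t-1}(h_{t-1})\big)=\sum_{t=1}^j\operatorname{err}_t(h_t\circ\Phi_t).$$

Apply (2) conditionally on the previous steps. The terms are martingale differences, and

$$n\operatorname{var}[\hat\nu_j(B)]\le3\sum_tE\big[\operatorname{dist}(h_t\circ\Phi_t,\mathcal V)^2\big].\tag{9}$$

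Define

$$\sigma_t^2=\sum_{\eta=\pm}\int\Big(h_t^\eta(\Phi_t(i,u))-h_{t-1}^{\eta s_t(u)}(X_{(i),t-1})\Big)^2d\lambda .$$

For each $u$, replace the summation index $\eta$ by $\eta s_t(u)$. By (8), each integral over $u$ is then a variance. With $f_t=(h_t^+)^2+(h_t^-)^2$, we get $\sigma_t^2=\int f_t\circ\Phi_t\,d\lambda-\hat\nu_{t-1}(f_{t-1})$. The expectations telescope:

$$\sum_tE[\sigma_t^2]=\nu_j(f_j)-f_0(x_0)\le p.\tag{10}$$

The function $(i,u)\mapsto h_{t-1}(X_{(i),t-1})$ belongs to $\mathcal V$, so $\operatorname{dist}(h_t\circ\Phi_t,\mathcal V)^2\le2\sigma_t^2$. With (9) and (10), this proves the first bound in (7).

Put $\varepsilon_t=m_t/n$, $\bar\varepsilon=\sum_t\varepsilon_t$ and $\mathcal L=\log(ej/p)$. It remains to show that $n\operatorname{var}[\hat\nu_j(B)]\lesssim(\bar\varepsilon p\mathcal L)^{1/2}$. If $\bar\varepsilon\mathcal L\ge p$, this follows from the first bound. So assume $\bar\varepsilon\mathcal L<p$, which implies $\varepsilon_t<1$.

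For each $\eta$, apply Lemma 3 with $g=h_t^\eta\circ\Phi_t$, $s=\eta s_t$ and $H^\pm(i)=h_{t-1}^\pm(X_{(i),t-1})$. The corresponding $\sigma$ is at most $\sigma_t$. By (9), (10), the Cauchy–Schwarz inequality and the concavity of $x\log(e/x)$,

$$n\operatorname{var}[\hat\nu_j(B)]\lesssim\bar\varepsilon^{1/2}\big((pQ)^{1/2}+(j2^{-Q})^{1/2}\big)+\bar\varepsilon\log(ej/\bar\varepsilon).$$

With $Q=\lceil\log_2(2j/p)\rceil$, the first term is $\lesssim(\bar\varepsilon p\mathcal L)^{1/2}$. The second equals

$$\bar\varepsilon\mathcal L+\bar\varepsilon\log(p/\bar\varepsilon)\le(\bar\varepsilon p\mathcal L)^{1/2}+(\bar\varepsilon p)^{1/2}.$$

This proves (7). The bound for $c_j$ follows from (7) with $p=1$, fact (iii) and Minkowski's inequality. □

## 4 Optimality

Let $\mathcal C_m$ be the class of real-valued chains that satisfy Assumption 1 with $m_t=m$ and whose transition functions are nondecreasing in the state. In this section, $n\ge1$ is arbitrary and the $u_{i,t}$ need not come from nets.

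Put $\bar m=\lceil m/2\rceil$ and cut the square $[0,1)^2$, with coordinates $(v,u)$, into $\bar m$ equal horizontal *strips*. If a vertical section of a set is an initial interval within each strip, its indicator has variation at most $2\bar m-1\le m$.

### 4.1 Deterministic Point Sets

**Lemma 4.** *Let $2N$ points be given in $[0,1)^2$, counted with multiplicity. Let $K$ be a positive even integer with $\bar mK^2\ge8N$, and put $\delta=1/(16K)$. There is a set $\Gamma$, whose vertical sections are nondecreasing in $v$ and have variation at most $m$, of one of the following two types:*

*$(+)$ $|\Gamma|=\frac12-\delta$, and $\Gamma$ contains at least $N$ of the points;*

*$(-)$ $|\Gamma|=\frac12+\delta$, and $\Gamma$ contains at most $N$ of the points.*

*Proof.* Cut each strip into a grid of equal rectangles, with $2K$ columns and $4K$ rows. For $0\le s,a<K$, put

$$r_s(a)=a+s+1,\qquad r_s(2K-1-a)=4K-r_s(a).$$

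Then $r_s$ is strictly increasing on $\{0,\dots,2K-1\}$. Let $\Gamma_s$ consist, in each strip and each column $a$, of the lowest $r_s(a)$ rectangles. Its area is $1/2$.

In each strip and each column $a<K$, call the top rectangle of $\Gamma_s$ *inner* and the next one *outer*. There are $\bar mK$ of each kind. A given rectangle is inner for at most one $s$ and outer for at most one $s$. So for some $s$, the inner and outer rectangles together contain at most $4N/K\le\bar mK/2$ points.

If this $\Gamma_s$ contains at least $N$ points, remove $\bar mK/2$ empty inner rectangles. Otherwise add $\bar mK/2$ empty outer ones. The column heights remain nondecreasing, and the area changes by $\delta$. □

**Proposition 3.** *There is an absolute constant $c>0$ such that for all $n,m\ge1$, all $j\ge3$, and all choices of the numbers $u_{i,t}$,*

$$\Delta:=\sup_{\mathcal C_m}D^*(\hat F_j,F_j)\ge c\min\{1,\ j^{3/4}(m/n)^{1/2}\}.$$

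*Proof.* Consider first the chain that sets $X_1=U_1$ and then stays put. It shows that the numbers $u_{i,1}$ have star discrepancy at most $\Delta$. In particular $\Delta\ge1/(2n)$, so we may assume $n\ge49$. Put

$$T=\min\{\lfloor(j-1)/2\rfloor,n\},\qquad L=2\lceil2\sqrt T\rceil+1,\qquad N=\lfloor n/L\rfloor .$$

Then $L\le7\sqrt T\le n$ and $n/(14\sqrt T)\le N\le n/(4\sqrt T)$. Let $K$ be the least even integer that is at least $\max\{\sqrt T,(8N/\bar m)^{1/2}\}$, and let $\delta=1/(16K)$.

*Sites.* A *site* is a pair of integers $(t,l)$ with $1\le t\le T$, $0<l<L$ and $l\equiv t\pmod 2$. Sort the numbers $u_{i,2t}$ with $(l-1)N\le i<(l+1)N$ as $v_0\le\dots\le v_{2N-1}$. Attach to the site the points

$$(v_a,\ u_{(l-1)N+a,\,2t+1}),\qquad0\le a<2N .$$

Lemma 4 assigns to each site a set and a type, $+$ or $-$.

*Two chains.* For each sign $\pm$, we define a chain on $\mathbb R$. At sites of that type, let $\Gamma_{t,l}$ be the set given by the lemma. At the other sites, let it be a half-square $\{u<1/2\}$ or $\{u\ge1/2\}$ containing at least $N$ of the points for the sign $+$, or at most $N$ for the sign $-$.

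The first step is $X_1=(U_1\pm\Delta)n/N$. Round $t$ consists of steps $2t$ and $2t+1$. For each site $(t,l)$, it acts on the interval $[l-1,l+1)$ as follows:

- step $2t$ sends each state of the interval to $l-1+2u$;
- step $2t+1$ sends $l-1+2v$ to $l$ if $(v,u)\in\Gamma_{t,l}$, and to $l-1$ otherwise.

All other states stay put, and nothing moves after step $2T+1$. Each interval is mapped into itself by nondecreasing maps, so both chains belong to $\mathcal C_m$.

*The simulated copies.* Let $C_t(l)$ be the number of copies with state less than $l$ after step $2t+1$. We claim that for $0\le l\le L$ with $l\equiv t\pmod2$,

$$C_t(l)\le lN\ \text{ for the chain }+,\qquad C_t(l)\ge lN\ \text{ for the chain }-.\tag{11}$$

For $t=0$, this holds for all $0\le l\le L$ by the discrepancy bound on the $u_{i,1}$. The levels $0$ and $L$ are never crossed afterwards. It remains to treat a site $(t,l)$, assuming the claim for $t-1$.

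For the chain $+$, before round $t$, the ranks from $(l-1)N$ on have states at least $l-1$, and those from $(l+1)N$ on have states at least $l+1$. After step $2t$ and sorting, rank $(l-1)N+a$ has a state at least $l-1+2v_a$, and the ranks from $(l+1)N$ on still have states at least $l+1$. By monotonicity and the choice of $\Gamma_{t,l}$, at least $N+n-(l+1)N$ copies have states at least $l$ after step $2t+1$.

For the chain $-$, the inequalities are reversed. After step $2t$ and sorting, the ranks below $(l-1)N$ have states less than $l-1$, and rank $(l-1)N+a$ has a state at most $l-1+2v_a$. At least $N$ points of the site lie outside $\Gamma_{t,l}$, so at least $lN$ copies end below $l$. This proves (11).

*The exact law.* Let $f_t(l)=P[X_{2t+1}<l]$. It is constant in $t$ for $l\in\{0,L\}$, and at a site,

$$f_t(l)=|\Gamma_{t,l}|\,f_{t-1}(l-1)+(1-|\Gamma_{t,l}|)\,f_{t-1}(l+1).$$

Choose $l_0\in\{(L-1)/2,(L+1)/2\}$ with the parity of $T$. Start a walk at $(T,l_0)$. From $(t,l)$ it moves to $(t-1,l-1)$ with probability $|\Gamma_{t,l}|$, and to $(t-1,l+1)$ otherwise. It stops when $t=0$ or $l\in\{0,L\}$. If $W$ is its final level, then $f_T(l_0)=E[f_0(W)]$.

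Let $\zeta_\pm$ be the number of sites of type $\pm$ that the walk visits. For the chain $\pm$, we have $E[W]=l_0\pm2\delta E[\zeta_\pm]$ and $\pm(f_0(l)-lN/n)\ge-\Delta$. With (11), this gives

$$\Delta\ge\pm\big(f_T(l_0)-C_T(l_0)/n\big)\ge2\delta(N/n)E[\zeta_\pm]-\Delta.\tag{12}$$

*Choice of the sign.* By Kolmogorov's inequality, a symmetric walk from $l_0$ avoids $\{0,L\}$ for $T$ steps with probability at least $3/4$. So for one of the signs, $\zeta_\pm$ has mean at least $3T/8$ under the symmetric walk. Fix this sign.

The relative entropy of the actual walk with respect to the symmetric one is at most $4\delta^2T$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt{2T}<1/8$. Since $0\le\zeta_\pm\le T$, we get $E[\zeta_\pm]\ge T/4$. Now (12) and $K\le3\max\{\sqrt T,(8N/\bar m)^{1/2}\}$ yield

$$\Delta\ge\frac{\delta\sqrt T}{56}\ge\frac1{56\cdot48}\min\Big\{1,\Big(\frac{\bar m\,T^{3/2}}{2n}\Big)^{1/2}\Big\}.$$

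If $T=n$, the minimum is 1. Otherwise $T\ge j/4$, and the result follows. □

### 4.2 Randomized Point Sets

The next result shows that even the logarithm in Proposition 2 is needed.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. For all $n,m\ge1$, all $j\ge2$, and every joint distribution of the $u_{i,t}$, there are a chain in $\mathcal C_m$ and a state $x$ such that*

$$E[(\hat F_j(x)-F_j(x))^2]\ge c\min\{n^{-1},\ (mj\log(ej))^{1/2}n^{-3/2}\}.$$

*Proof.* Take positive integers $T\le j/2$, $R\le\log_2(2T)$ and $m'\le\bar m$ whose product $\Theta=TRm'$ is at most $n$. Put

$$p=\frac1{4RT},\qquad K=\lceil2(n/\Theta)^{1/2}\rceil\le3(n/\Theta)^{1/2}.$$

We draw the chain at random from a finite family, independently of the $u_{i,t}$. It suffices to bound the average squared error from below.

*The chains.* The state space is $\{-1\}\cup[0,1)$, with $x_0=0$ and $-1$ absorbing. For $t=1,\dots,T$, step $2t-1$ sends every state in $[0,1)$ to $u$. Step $2t$ sends $v\in[0,1)$ to $-1$ if $(v,u)\in\Gamma_t$, and leaves it in place otherwise. Nothing moves after step $2T$.

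To define $\Gamma_t$, use $m'$ strips and rescale each of them to the unit square. In each strip, consider the *boxes*

$$[2^{-r},2^{1-r})\times[2^{r-1}p,\,2^rp),\qquad r=1,\dots,R .$$

Within the strip, $\Gamma_t$ consists of all points below these boxes, the rectangle $[0,2^{-R})\times[0,2^Rp)$, and a random part of the boxes. This part is chosen as follows, independently for each $t$.

With probability $1/2$, the boxes are included entirely. Otherwise, draw $s$ uniformly from $\{0,\dots,K-1\}$ and cut each box into $K$ columns and $2K$ rows. In column $a\in\{0,\dots,K-1\}$, include the lowest $s+K-1-a$ rectangles, and include the next one according to an independent fair coin. Call this last one a *coin rectangle*. Its area in the original square is $\alpha=1/(16\Theta K^2)$.

The vertical sections of $\Gamma_t$ are nonincreasing in $v$, so the chain belongs to $\mathcal C_m$. Also, $|\Gamma_t|\le(R+1)p\le1/(2T)$ and

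$$1-F_j(-1)=\prod_{t=1}^T(1-|\Gamma_t|).\tag{13}$$

*Many coins are never used.* At step $2t$, each unabsorbed copy *visits* a point $(v,u)$, which is independent of $\Gamma_t$. A visit to a box causes absorption with probability at least $1/2$. Each copy is absorbed at most once, so the expected total number of visits to boxes is at most $2n$.

Such a visit falls in a coin rectangle with probability at most $1/(2K)$. Hence the expected number of visited coin rectangles is at most $n/K\le\Theta K/4$. The expected number of coin rectangles is $\Theta K/2$, so on average at least $\Theta K/4$ of them are unvisited.

*The error.* Condition on the $u_{i,t}$, on all choices other than the coins, and on the set of visited coin rectangles together with their coins. This determines $\hat F_j$. Changing unvisited coins does not change the simulation, so these coins remain independent and fair.

Each of them changes (13) by at least $\alpha/2$, in a direction that does not depend on the other coins. So the covariance of (13) with that coin, coded as $\pm1$, is at least $\alpha/4$ in absolute value. Bessel's inequality for the conditional variance gives

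$$E[(\hat F_j(-1)-F_j(-1))^2]\ge\frac{\Theta K}4\cdot\frac{\alpha^2}{16}=\frac{2^{-14}}{\Theta K^3}\ge\frac{2^{-14}}{27}\,\Theta^{1/2}n^{-3/2}.$$

Finally, start from $(T,R,m')=(1,1,1)$ and increase $T$, then $R$, then $m'$, one unit at a time, up to their largest allowed values. Stop before $\Theta$ exceeds $n$. Each increase at most doubles $\Theta$. So we end either with $\Theta>n/2$, or with $\Theta$ at least an absolute constant times $mj\log(ej)$. □

## 5 Illustrations

### 5.1 Stratified Sampling

The sublinear growth in Proposition 2 relies on cells of many shapes. It fails for the stratified sampling of [9], which places one independent uniform point in each square of a $\sqrt n\times\sqrt n$ grid. We match these points to the ranks in the order of their first coordinate.

Let $n\ge16$ be a square, $j\le\sqrt n$ and $p=1/(2\sqrt n)$. Start in state 0, and move to the absorbing state 1 when $u\ge1-p$. Let $N_t$ be the number of copies in state 0 after step $t$. Then $E[N_t\mid N_{t-1}]=(1-p)N_{t-1}$ and $E[N_t]\ge n/2$.

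The columns of the grid are independent. A column whose copies are all in state 0 loses one copy or none, with equal probabilities. Thus $\operatorname{var}[N_t\mid N_{t-1}]\ge\lfloor N_{t-1}/\sqrt n\rfloor/4$, and

$$\operatorname{var}[\hat F_j(0)]\ge\frac1{n^2}\sum_{t=1}^j(1-p)^{2(j-t)}\,\frac{\sqrt n/2-1}4\ge\frac{jn^{-3/2}}{64}.$$

At $j=\sqrt n$ this is the MC order. At the same horizon, Proposition 2 gives $O(n^{-5/4}(\log n)^{1/2})$ with scrambled nets, for every chain in $\mathcal C_1$.

### 5.2 A Random Number of Steps

As in [8], let $\bar Y_n=\sum_{j\ge1}\hat\nu_j(c_j)$ estimate the expected total cost up to a stopping time $\tau$, where $X_j=\infty$ for $j>\tau$ and $c_j(\infty)=0$. Suppose that the conditions of Proposition 2 hold on the state space including $\infty$, and that $P[\tau\ge j]\le\pi_j$ with $0<\pi_j\le1$.

Every lower half-line $B\ne\mathcal X$ has $\nu_j(B)\le\pi_j$. By (7), fact (iii) and Minkowski's inequality,

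$$\operatorname{var}[\bar Y_n]^{1/2}\lesssim n^{-3/4}\sum_{j\ge1}V(c_j)\big(M_j\pi_j\log(ej/\pi_j)\big)^{1/4}.$$

In particular, the variance is $O(n^{-3/2})$ when $m_j$ and $V(c_j)$ are bounded and $P[\tau\ge j]=O(j^{-\beta})$ for some $\beta>5$.

### 5.3 The $M/M/1$ Queue

Consider the queueing chain of [8], which alternately adds a service time and subtracts an interarrival time, with truncation at zero. With inversion, Assumption 1 holds with $m_t=1$.

The distribution function of the waiting time of customer $t$ is therefore estimated with worst-case error $O(t^{3/4}n^{-1/2})$ by any $(0,k,2)$-nets. With scrambled nets, its pointwise variance is $O((t\log(et))^{1/2}n^{-3/2})$. The constants do not depend on the utilization factor, which may be 1 or larger.

Our results do not cover costs of unbounded variation, such as the waiting time itself, nor transitions that use several uniforms. The variance bound is not proved for lattice rules, or when only the second coordinate of the net is scrambled.
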